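# Bottom of the Batch: Limits to Learning Preferences after Interviews in Balanced Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenique, González, Wilson, and Yariv show that interviews can make doctors' reported match ranks much better than their true ranks. We ask whether the size of this distortion can be recovered from data. We use their model with $n$ doctors, $n$ hospitals, uniform qualities and tastes, and $k\le n^{1/25}$ interviews per agent. An analyst sees all qualities, the doctor-optimal interview schedule, and both parties' valuations of each interview in units of quality. The best possible error in estimating either side's weight on quality, or the average true rank as a share of $n$, has order exactly $1/(k+\log n)$. For fixed $k$, the market size required is exponential in the desired precision. The lower bound covers rank-order lists. If hospitals' outside option is unknown, or the schedule is only known to be stable, consistent estimation is impossible.

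**Key words:** NRMP, Deferred acceptance, Interviews, Identification, Minimax rates

**JEL:** C13, C78, D47

## 1 Introduction

Close to half of US medical seniors in the National Resident Matching Program (NRMP) obtain the program they list first. Echenique, González, Wilson, and Yariv (2022), henceforth EGWY, explain why this need not mean that they obtain their favorite. Doctors list only the programs where they interviewed, and interviews have already sorted the market. In the EGWY model, a stable many-to-many matching allocates the interviews. Any common component in preferences then makes reported ranks better than true ranks for most doctors in a large market. EGWY also bound the market size this requires by a polynomial in the desired guarantees.

Their result gives the sign of the distortion. Can it be strengthened to a correction? There is reason to hope so. With uniform draws the model has just two unknown parameters, the weights that doctors and hospitals place on quality. The doctors' weight determines their true ranks, and the clearinghouse holds thousands of rank-order lists.

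We show that the hope is largely misplaced. Consider a balanced market with uniform draws and $k\le n^{1/25}$ interviews per agent. Every estimator of the weights, or of the average true rank divided by $n$, has worst-case error of order at least $1/(k+\log n)$. This is so even if the analyst knows everyone's quality and sees the cardinal valuations behind the submitted lists. With those data the bound is attained. Short lists are not to blame: given the qualities, one truthful first choice per doctor delivers a polynomial rate.

The reason is that an interview requires a good fit on both sides. Suppose good fits become rarer for doctors and proportionally more frequent for hospitals. Doctors' true ranks change, but the supply of mutually good fits does not. We construct such "twin" markets so that they produce exactly the same data unless a particular event occurs. That event involves the few hospitals, at the bottom of the market, that never turn down an interview request. A positive outside option for hospitals can remove the event, and even distant twins then become indistinguishable.

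The idea that stable matchings confound the two sides' preferences is not new. Menzel (2015) shows that only a joint surplus is identified in large one-to-one markets, and Ederer (2022) obtains a many-to-one counterpart. Identification can be restored by multiple partners under homogeneous preferences (Diamond and Agarwal, 2017), or by exclusion restrictions (He, Sinha, and Sun, 2022). These results concern the limiting distribution of who matches with whom. We bound the total variation distance between entire finite data sets, including both sides' rankings of several partners. The conclusion also differs. In the EGWY model our analyst can separate the two sides, and we find the exact rate at which this can be done.

Other work on interviews studies match rates, welfare, and incentives (Manjunath and Morrill, 2023; Allman and Ashlagi, 2023; Cole and Jangir, 2025). Our proofs build on the approximate assortativity established by Lee (2016) and sharpened by Agarwal and Cole (2022), whose counting argument we borrow. Their bounds exempt a small set of agents, which for Agarwal and Cole is the bottom of the market. Our result turns on precisely those agents.

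## 2 Setting Up the Problem

There are $n$ doctors and $n$ hospitals, with qualities $x_d$ and $y_h$ drawn uniformly from $[0,1]$. Utilities are
$$u_d(h)=\lambda^D y_h+(1-\lambda^D)\eta_{d,h},\qquad u_h(d)=\lambda^H x_d+(1-\lambda^H)\eta_{h,d},$$
where $\lambda^D,\lambda^H\in(0,1)$, the tastes $\eta$ lie in $[0,1]$, and all draws are independent. Staying unmatched yields $0$, so all partners are acceptable.

It is convenient to measure utility in units of quality. Put $a=(1-\lambda^D)/\lambda^D$ and $b=(1-\lambda^H)/\lambda^H$. Define the *misfits* $\xi_{dh}=a(1-\eta_{d,h})$ and $\zeta_{dh}=b(1-\eta_{h,d})$, and the *valuations*
$$v_{dh}=y_h-\xi_{dh},\qquad w_{dh}=x_d-\zeta_{dh}.$$
These represent the same preferences, since $u_d(h)=\lambda^D(v_{dh}+a)$ and $u_h(d)=\lambda^H(w_{dh}+b)$.

To see the difficulty, suppose for a moment that tastes are uniform, that $a,b\ge1$, and that agents refuse partners with negative valuation. A mutually acceptable pair then has $(\xi,\zeta)\in[0,1]^2$, where the joint density is $1/(ab)$. Stable matchings depend only on these pairs. Hence the weights $(\frac12,\frac1{10})$, $(\frac14,\frac14)$, and $(\frac1{10},\frac12)$, which all have $ab=9$, generate identically distributed interviews and lists.

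In the actual model nobody is unacceptable, and some hospitals do interview doctors who fit them very poorly. The question is how much those interviews reveal.

## 3 Theory

### 3.1 Basic Definitions

A *model* $\theta=(F,G)$ specifies the distribution functions of $\xi$ on $[0,a]$ and of $\zeta$ on $[0,b]$. It is *$K$-regular* if both have densities between $1/K$ and $K$ on those intervals. This implies $a,b\in[1/K,K]$. It is *uniform* if both distributions are uniform, and we then write $\theta=(a,b)$.

Fix $K>1$. Throughout, both sides have interview capacity $k$, and
$$1\le k\le n^{1/25},\qquad L=k+\log n.$$
The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and depend only on $K$ unless noted. All statements are for sufficiently large $n$. *With high probability* (w.h.p.) means with probability $1-O(1/n)$.

### 3.2 Interview Schedules and Records

A *schedule* is a set of doctor–hospital pairs in which each agent appears at most $k$ times. It is *stable* if there is no pair outside it whose members each have a free slot or prefer the other to a current partner. An agent with $k$ partners is *full*, and a schedule is full if every agent is.

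As in EGWY, interviews follow the doctor-optimal stable schedule $\nu^*$. Agents rank their interview partners truthfully, and deferred acceptance (DA) is run on these lists. We write $\mu^{DA}$ for the outcome of doctor-proposing DA on the complete preferences.

The analyst observes the *record*: all qualities, the schedule $\nu^*$, and $(v_{dh},w_{dh})$ for every $(d,h)\in\nu^*$. The record determines all submitted lists, the final match, and the core of the reported market. A lower bound for the record therefore applies to these data too.

### 3.3 True Ranks

Define
$$R(x)=\int_0^1F(y-x)\,dy,\qquad \rho=\int_0^1R(x)\,dx=\int_0^1(1-s)F(s)\,ds.$$

**Proposition 1.** *Let $\theta$ be $K$-regular. The following hold w.h.p.*

*(i) Every doctor $d$ has $k$ interviews. Each of them, as well as $\mu^{DA}(d)$, has rank-order $n\big(R(x_d)+O(n^{-1/10})\big)$ in her true preference.*

*(ii) If $\theta$ is uniform, an estimator that uses only the qualities and each doctor's true first choice recovers $\lambda^D$ and $\rho$ to within $O(n^{-1/5})$.*

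Reported ranks are at most $k$, while true ranks average about $\rho n$. So $\rho$ measures the gap that EGWY identify. In a uniform model, $\rho=1/(6a)$ for $a\ge1$ and $\rho=\frac12-\frac a2+\frac{a^2}6$ for $a\le1$.

### 3.4 Twin Markets

For $t\in(0,1]$, let $b_t$ solve $G(b_t)=t$. The *twin* $\theta_t=(F_t,G_t)$ of $\theta$ is given by
$$F_t(s)=\begin{cases}tF(s),&0\le s\le a,\\ ts/a,&a\le s\le a/t,\end{cases}\qquad\qquad G_t(s)=G(s)/t,\quad 0\le s\le b_t.$$
If $\theta$ is $K$-regular, then $\theta_t$ is $(K/t)$-regular. The twin of the uniform model $(a,b)$ is the uniform model $(a/t,\,tb)$.

**Proposition 2.** *Fix a $K$-regular $\theta$ and $t\in(0,1)$. Modify $\theta$ by raising each hospital's outside option from $0$ to $\lambda^H(b-b_t)$. The modified market and the market $\theta_t$ can be coupled so that, with probability $1-O(n^{-1/4})$, their records are identical and their common schedule is stable in the unmodified market $\theta$. The constant may depend on $t$.*

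It follows that $\lambda^D$, $\lambda^H$, and $\rho$ cannot be estimated consistently if hospitals' outside option is unknown. The same is true if the analyst knows that the schedule is stable but does not know how it was selected.

For example, take uniform tastes, $(\lambda^D,\lambda^H)=(\frac34,\frac14)$, and $t=\frac19$. The twin has weights $(\frac14,\frac34)$. The average doctor interviews 35% of the way down her true list in the first market, and 5.6% of the way down in the second. The same record fits both.

### 3.5 The Rate of Learning in Large Markets

Now suppose the analyst knows that outside options are zero and that the schedule is doctor-optimal. Let $\mathcal L_n(\theta)$ be the distribution of the record. Our main result shows that this knowledge helps very little.

**Proposition 3.** *Let $\theta$ be $K$-regular. For all $t\in[\frac12,1]$,*
$$d_{TV}\big(\mathcal L_n(\theta),\mathcal L_n(\theta_t)\big)\le C(1-t)L+Cn^{-1/4}.$$
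*Consequently, there are $c_1,c_2>0$, depending only on $K$, such that for $t=1-c_1/L$ every estimator of $\lambda^D$, $\lambda^H$, or $\rho$ from the record errs by at least $c_2/L$ with probability at least $1/3$ under one of $\theta$ and $\theta_t$.*

When $\theta$ is uniform, the bound applies to an analyst who knows that tastes are uniform. For other $\theta$, it applies to an analyst who cannot rule out the twin's taste distributions.

Here is the idea. We couple the twins and delete the pairs whose valuations fall below certain thresholds. What remains is the same market in both. We show that its doctor-optimal schedule is full, and hence stable in both twins. It can fail to be doctor-optimal only if the deleted pairs open an improvement cycle for doctors. Any such cycle passes through a hospital that has rejected nobody. Such a hospital was exposed to only $O(L)$ expected requests, and about a fraction $1-t$ of requests were deleted. This bounds the probability of a cycle by about $(1-t)L$, however many such hospitals there are.

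The bound cannot be improved.

**Proposition 4.** *There are estimators of $\lambda^D$, $\lambda^H$, and $\rho$ from the record with the following property. For each fixed $z>0$, uniformly over $K$-regular uniform models, all three errors are at most $z/L$ with probability at least $1-Ce^{-cz}-o(1)$. In these models the product $ab$ can be estimated to within $O(n^{-1/10})$ w.h.p.*

Thus the minimax rate over $K$-regular uniform models is exactly $1/(k+\log n)$. The estimator learns $ab$ from the middle of the market. It then separates $a$ from $b$ with a single number, the lowest valuation that any hospital assigns to one of its interviewees.

## 4 Conclusion

EGWY advise caution when estimating preferences from submitted lists. In the balanced, uniform version of their model, modeling the interview stage correctly does little to remove the need for it. With a fixed number of interviews, estimating $\rho$ to within $\delta$ takes a market size exponential in $1/\delta$.

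Our results have three limits. First, they are asymptotic, and we have not optimized constants. Second, they assume bounded tastes, equal numbers of agents, and equal capacities. Imbalance can change random markets sharply (Ashlagi, Kanoria, and Leshno, 2017) and may change the rate. Third, Proposition 4 uses cardinal valuations, and we do not know whether ordinal lists attain the same rate.

## Appendix A: Truncated Markets

### A.1 Preliminaries

A *truncated market* gives each agent $i$ a threshold $\tau_i$. Only *admissible* pairs, those with $v_{dh}\ge\tau_d$ and $w_{dh}\ge\tau_h$, may interview or block. Ties have probability zero and are ignored. We use two standard facts (Roth, 1984; Alkan, 2002).

- Doctor-proposing DA with capacities ends at the doctor-optimal stable schedule, whatever the order of proposals. It never rejects a pair that belongs to a stable schedule.
- Each agent has the same number of partners in all stable schedules.

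In a full stable schedule, call the valuation $A_d$ of $d$'s worst interview her *cutoff*. By stability, $h$ interviews its $k$ favorites in
$$E(h)=\{d:(d,h)\text{ is admissible and }v_{dh}\ge A_d\}.$$
So the cutoffs determine the schedule. By the first fact, the doctor-optimal schedule has the highest cutoffs. A full stable schedule also remains stable when thresholds are lowered, because one member of each new pair prefers all $k$ current partners.

Set
$$\gamma=n^{-1/10},\qquad \varepsilon=n^{-3/10},\qquad \sigma=n^{-7/10}.$$
Let $H^0$ and $H^1$ be the sets of hospitals with quality in $[0,\sigma]$ and $[\frac12,\frac12+\sigma]$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) and Chernoff inequalities, w.h.p. both empirical quality distribution functions are within $\varepsilon/100$ of uniform, and $|H^0|,|H^1|\ge n^{3/10}/2$. Throughout this appendix we fix such qualities.

Call an agent *low* if its quality is below $\varepsilon$. For $\beta\ge\gamma$, let $M_\beta$ be the market with thresholds $-\gamma$ for low doctors, $-\beta$ for low hospitals, and own quality minus $\varepsilon$ for everyone else. Let $\nu_\beta$ be its doctor-optimal schedule. Every admissible pair satisfies
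$$\xi_{dh}\le\gamma+2\varepsilon,\qquad \zeta_{dh}\le\beta+2\varepsilon.\tag{1}$$
Indeed, if $h$ is not low, then $\xi_{dh}+\zeta_{dh}\le(x_d-\tau_d)+(y_h-\tau_h)\le\gamma+2\varepsilon$. If $h$ is low, then $\xi_{dh}\le\varepsilon+\gamma$. In that case $\tau_d\le y_h$ also forces $x_d<2\varepsilon$, which bounds $\zeta_{dh}$. In particular, each pair is admissible with probability at most $3K\gamma$.

### A.2 Counting Proposals

Run DA on $M_\beta$ in continuous time. Each doctor has a *level*, initially $1$. The lowest-indexed doctor who is not full, and whose level exceeds $\tau_d$, lowers her level at unit speed. She proposes to $h$ when it reaches $v_{dh}$, if the pair is admissible. Hospitals hold their $k$ best proposals.

Let $A_d$ be her final level. It is her cutoff if she ends up full, and $\tau_d$ otherwise. The proposals made are exactly the admissible pairs with $v_{dh}\ge A_d$.

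Put $\Phi(y)=\sum_dF(y-A_d)$. Only doctors with $x_d<2\varepsilon$ can have $A_d<\sigma$, and there are at most $3n\varepsilon$ of them. Therefore
$$\Phi(\sigma)-\Phi(0)\le3K\sigma n\varepsilon=3K.\tag{2}$$

The *history* lists the proposals so far, with their valuations. A history is unchanged if we alter the draws of an unproposed pair, provided the pair stays outside the set $\{v_{dh}\ge\text{level of }d,\ w_{dh}\ge\tau_h\}$. So, given the history, the unproposed pairs are independent, and each has its original law conditioned to avoid that set.

A *counter* $S$ is a set of pairs, each with a floor $\omega_{dh}\ge\tau_h$. Let $N_S$ be the number of proposals $(d,h)\in S$ with $w_{dh}\ge\omega_{dh}$, and put
$$s_{dh}=F(y_h-A_d)\,G(x_d-\omega_{dh}),\qquad\Lambda_S=\sum_{(d,h)\in S}s_{dh}.$$

**Lemma 1.** *Fix counters with disjoint sets of pairs. On an extension of the probability space there are independent unit-rate Poisson processes $\Pi_S$ and random times $\Gamma_S$ such that $N_S=\Pi_S(\Gamma_S)$ and*
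$$\Lambda_S-\sum_{(d,h)\in S\text{ proposed}}s_{dh}\ \le\ \Gamma_S\ \le\ (1+C\gamma)\Lambda_S.$$
*This also holds conditionally on the draws of all pairs involving one doctor, for counters that omit her pairs.*

*Proof.* While $d$ lowers her level through $s$, an unproposed pair $(d,h)\in S$ is counted at rate
$$\frac{F'(y_h-s)\,G(x_d-\omega_{dh})}{1-F(y_h-s)\,G(x_d-\tau_h)}.$$
The denominator lies in $[1-3K\gamma,1]$. Let $\Gamma_S$ be the sum of these rates, integrated over the run. Each pair contributes at most $(1+C\gamma)s_{dh}$, and a pair that is never proposed contributes at least $s_{dh}$.

Now apply Meyer's time-change theorem (see Brown and Nair, 1988). It concerns counting processes with no common jumps and with continuous compensators that tend to infinity. It states that they become independent unit-rate Poisson processes when each is timed by its own compensator. To make our compensators unbounded, append independent Poisson processes after time $2n$, when the run is over. Conditioning on one doctor's pairs does not alter the formula for the rates of other pairs. ∎

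The times $\Gamma_S$ are not independent of the processes, so we use only pathwise comparisons. This is a version of the coupon-collector view of DA (Wilson, 1972).

Use the subscript $h$ for the counter of all pairs at $h$, with floor $\tau_h$. Then $\Gamma_h\ge\Lambda_h-C\gamma N_h$. Moreover, $\Pr(\Pi_h(10L)\le k)\le2^ke^{-5L}\le n^{-5}$. Hence, w.h.p.,
$$\text{every hospital with }N_h\le k\text{ has }\Lambda_h\le11L.\tag{3}$$

The next lemma adapts the counting argument of Agarwal and Cole (2022).

**Lemma 2.** *Let $y\in[\varepsilon,1]$, and suppose that all doctors with $x_d>y$ end up full. Then at least $n\varepsilon/3$ doctors have $x_d\ge y-3\varepsilon/4$ and $A_d\le y-\varepsilon/4$. In particular, a hospital of quality $y$ has $\Lambda_h>11L$.*

*Proof.* Let $D'=\{d:x_d\ge y-3\varepsilon/4\}$ and $H'=\{h:y_h\ge y-\varepsilon/4\}$. Then $|D'|-|H'|\ge n\varepsilon/3$, and at most $|H'|$ doctors have $k$ interviews inside $H'$. Take any other $d\in D'$. If she is full, she has an interview outside $H'$, so $A_d<y-\varepsilon/4$. If she is not, $A_d=\tau_d\le x_d-\varepsilon\le y-\varepsilon$.

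Each such doctor contributes at least $(\varepsilon/4K)^2$ to $\Lambda_h$. Thus $\Lambda_h\ge cn^{1/10}>11L$. ∎

### A.3 Everyone Is Full

**Lemma 3.** *W.h.p., $\nu_\beta$ is full for every $\beta\ge\gamma$.*

*Proof.* It suffices to treat $\beta=\gamma$, since a full stable schedule of $M_\gamma$ is stable in $M_\beta$. The definition of $M_\gamma$ is symmetric in the two sides. We may therefore assume both (3) and its analog for hospital-proposing DA. The same agents are unfilled in the two runs.

Suppose some agent is unfilled, and take the one of highest quality. If it is a hospital, Lemma 2 and (3) show that it is low. If it is a doctor, the symmetric argument applies. Hence all unfilled agents are low. The two sides have equal total capacity, so there are an unfilled low doctor and an unfilled low hospital $g$. Low hospitals share a threshold, so (2) and (3) give
$$\Lambda_h\le\Lambda_g+3K\le12L\quad\text{for all }h\in H^0.\tag{4}$$

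Fix a low doctor $d_0$. We bound the probability that she is unfilled and (4) holds. Put $\kappa=n^{-3/20}$ and
$$J=\{h\in H^0:\xi_{d_0h}\le\gamma,\ \zeta_{d_0h}\le\kappa\}.$$
By Chernoff's inequality, $|J|\ge cn^{1/20}\ge2k$, except with probability $\exp(-cn^{1/20})$. Condition on $d_0$'s pairs. Let $S$ consist of the pairs $(d,h)$ with $d\ne d_0$ and $h\in J$, with floor $-\kappa$.

If $d_0$ is unfilled, she proposed to all of $J$, and at least $|J|/2$ of these hospitals rejected her. Each of them holds another doctor valued above $-\kappa$. So $N_S\ge|J|/2$.

On the other hand, only doctors with $x_d<2\varepsilon$ contribute to $\Lambda_S$. For them, $G(x_d+\kappa)\le3K^2(\kappa/\gamma)\,G(x_d+\gamma)$. Thus (4) implies
$$\Gamma_S\le C(\kappa/\gamma)L|J|\le Cn^{-1/100}|J|\le|J|/4.$$
Together these require $\Pi_S(|J|/4)\ge|J|/2$, which has probability at most $e^{-|J|/12}$. A union bound over $d_0$ completes the proof. ∎

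### A.4 Improvement Cycles

Given a full stable schedule $\nu$, call the members of $E(h)\setminus\nu(h)$ the *suitors* of $h$. A hospital with a suitor *points to* the worst interview partner of its favorite suitor. The next lemma is the familiar rotation criterion (Irving and Leather, 1986; Bansal, Agrawal, and Malhotra, 2007). We include a proof for completeness.

**Lemma 4.** *A full stable schedule $\nu$ is doctor-optimal if and only if its pointers have no cycle.*

*Proof.* Given a cycle, let each hospital on it take its favorite suitor, who drops her worst interview. These doctors are distinct, their cutoffs rise, and everyone stays full. Consider an admissible pair $(d,h)$ outside the new schedule, with $v_{dh}$ above $d$'s new cutoff. It is not a dropped pair, so $d$ was a suitor of $h$. Hence $h$ prefers all its old partners, and any new one, to $d$. The new schedule is stable, so $\nu$ is not doctor-optimal.

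Conversely, suppose the doctor-optimal schedule $\nu'$ differs from $\nu$. Its cutoffs satisfy $A'\ge A$, so $E'(h)\subseteq E(h)$ for all $h$. Take $h$ with $\nu'(h)\ne\nu(h)$. Any member of $\nu'(h)\setminus\nu(h)$ is a suitor, so $h$ has a favorite suitor $d$ whom it likes at least as much.

If $A'_d=A_d$, then $d$ is among the $k$ best in $E'(h')$ for every $h'\in\nu(d)\cup\{h\}$. She would then have $k+1$ interviews. So $A'_d>A_d$, and the hospital to which $h$ points loses $d$. Every hospital whose partners change thus points to another such hospital, which yields a cycle. ∎

For $0<B\le b$, let $\nu^B$ be the doctor-optimal schedule when the only restriction is $w_{dh}\ge-B$. Note that $\nu^b=\nu^*$.

**Lemma 5.** *Let $1/(2K)\le\beta\le B\le b$ and $\delta=B-\beta$. Then*

*(i) $\Pr(\nu^B\ne\nu_\beta)\le C\delta L+C/n$;*

*(ii) $\Pr(\nu^B=\nu_\beta)\le Ce^{-c\delta L}+O(n^{-1/25})$.*

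*Proof.* **Step 1: Reduction to a random map.** Condition on the complete history of DA on $M_\beta$. W.h.p., $\nu_\beta$ is full and (3) holds, and we assume so. Call $h$ a *root* if it has no suitor in $M_\beta$, that is, if $N_h=k$. By Lemma 2 and (3), roots are low. A low hospital has $\Lambda_h\ge G(\beta)\Phi(y_h)$, so
$$\Phi(y_h)\le CL\quad\text{for every root }h.\tag{5}$$
By Lemma 4, the pointers in $M_\beta$ have no cycle. Let $r(d)$ be the root reached by following them from $d$'s worst interview.

Now relax the thresholds to those defining $\nu^B$. The schedule $\nu_\beta$ remains stable. Since $A_d\ge\tau_d$, a new suitor of $h$ has $w_{dh}<\tau_h$ and ranks below all old suitors. So the only change in the pointers is that roots may acquire one.

Define a partial map on the roots by sending $h$ to $r(d)$, where $d$ is its favorite new suitor, if it has one. By Lemma 4, $\nu^B\ne\nu_\beta$ exactly when this map has a cycle. Fixed points count as cycles. Given the history, the images of different roots are independent. Let $P_{hh'}$ be the probability that $h$ is sent to $h'$.

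Consider a root $h$, a doctor $d\notin\nu_\beta(h)$, and an interval $I\subseteq[-B,-\beta)$. The conditional probability that $d$ is a new suitor of $h$ with $w_{dh}\in I$ lies between $q$ and $2q$, where
$$q=F(y_h-A_d)\,\Pr(x_d-\zeta\in I)\tag{6}$$
and $\zeta$ has law $G$. These events are independent across pairs.

**Step 2: Proof of (i).** Let $\bar y$ be the highest quality of a root. By (6),
$$P_{hh'}\le m_{h'}:=2K\delta\sum_{d:\,r(d)=h'}F(\bar y-A_d).$$
By (5), $m:=\sum_{h'}m_{h'}=2K\delta\,\Phi(\bar y)\le C\delta L$. The expected number of cycles of length $j$ is at most $m^j$. So the probability of a cycle is at most $\min\{1,\sum_{j\ge1}m^j\}\le2m$.

**Step 3: Many doctors could become suitors.** Let $D^0$ be the set of doctors who have $A_d<0$ and interview with no root. They are all low. We claim that, except with probability $O(n^{-1/25})$ over the history,
$$\sum_{d\in D^0}F(-A_d)\ge L/20.\tag{7}$$

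We first bound $\Phi(0)$ from below. Put $s=\max\{k/2,(\log n)/5\}$, so that $s\ge L/7$. Then $\Pr(\Pi_h(s)<k)\ge n^{-1/5}$. This follows from Markov's inequality if $s=k/2$, and from $\Pr(\Pi_h(s)=0)=n^{-1/5}$ otherwise. By independence, w.h.p. some $h\in H^0$ has $\Pi_h(s)<k$. Since $h$ is full, $s<\Gamma_h\le2\Phi(\sigma)$. By (2), $\Phi(0)\ge L/15$.

We next bound the number of roots. Number the low hospitals $1,2,\dots$ in increasing order of quality, so that $\Lambda_1\le\Lambda_2\le\cdots$. Let $T_j$ be the $k$th arrival time of $\Pi_j$. Put $Z_j=\max_{i<j}T_i$, with $Z_1=0$. If $j$ is a root, then Lemma 1, (3), and $\gamma L\to0$ give, for all $i<j$,
$$T_i\le\Gamma_i\le(1+C\gamma)\Lambda_j\le\min\{\Gamma_j+1,\,12L\}.$$
Thus $Z_j\le12L$ and $\Pi_j((Z_j-1)_+)\le k$. For each fixed $s\ge0$,
$$\Pr\big(\Pi_j((s-1)_+)\le k\big)\le e\Pr(\Pi_j(s)\le k)\le e(1+s)\Pr(T_j>s).$$
Because $Z_j$ is independent of $\Pi_j$, the necessary condition for $j$ to be a root has probability at most $CL\Pr(T_j>Z_j)=CL/j$.

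Sum over $j$ and apply Markov's inequality. There are at most $n^{9/100}$ roots, except with probability $O(n^{-9/100}L\log n)=O(n^{-1/25})$. Doctors who interview with roots then contribute at most $n^{9/100}k\cdot K\gamma=o(L)$ to $\Phi(0)$. This proves (7).

**Step 4: Proof of (ii).** We may assume $\delta\ge2/L$, as the claim is otherwise trivial. Fix a history satisfying (7). For $d\in D^0$ we have $x_d<\varepsilon\le1/L$, so $\Pr(x_d-\zeta\in[-B,-\beta))\ge\delta/(2K)$. By (6) and (7), each root has no new suitor with probability at most $\chi:=e^{-c\delta L}$.

Next take $I=[-\beta-1/L,-\beta)$. A doctor $d\in D^0$ is a new suitor of the root $h$, with $w_{dh}\in I$, with probability at least $F(-A_d)/(KL)$. For the other doctors, the corresponding probabilities are each at most $1/2$, and by (5) they sum to at most $C$. So with probability at least $e^{-2C}$ none of their events occurs. It follows that $d$ is the favorite suitor of $h$ with probability at least $cF(-A_d)/L$.

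This bound does not depend on $h$. Summing it over $d\in D^0$ with $r(d)=h'$, we can write
$$P=Q+\mathbf 1\pi^{\top},\qquad Q\ge0,\quad\pi\ge0,\quad\alpha:=\pi^\top\mathbf 1\ge c.$$
The row sums of $Q$ lie in $[1-\alpha-\chi,\,1-\alpha]$. Hence $(\mathrm{Id}-Q)^{-1}$ exists and is nonnegative, and $(\mathrm{Id}-Q)^{-1}\mathbf 1\ge\mathbf 1/(\alpha+\chi)$.

We finish with a form of the matrix-tree theorem. If $X$ is the 0–1 matrix of a partial map, then $\det(\mathrm{Id}-X)$ equals $1$ when the map has no cycle, and $0$ otherwise. The rows are independent and the determinant is multilinear. So the probability of no cycle is $\det(\mathrm{Id}-P)$. The same reasoning shows that $\det(\mathrm{Id}-Q)\in[0,1]$. Therefore
$$\det(\mathrm{Id}-P)=\det(\mathrm{Id}-Q)\big(1-\pi^\top(\mathrm{Id}-Q)^{-1}\mathbf 1\big)\le\frac{\chi}{\alpha+\chi}\le Ce^{-c\delta L}.\qquad∎$$

Taking $\beta=B=b$ in Lemma 5(i), and using Lemma 3, we obtain
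$$\text{w.h.p., }\nu^*=\nu_b\text{ and this schedule is full.}\tag{8}$$

## Appendix B: Proofs of the Propositions

### B.1 Proposition 1

(i) By (8), every interview is admissible in $M_b$. So $v_{dh}\ge\tau_d\ge x_d-2\gamma$. Also $v_{dh}\le y_h\le x_d+\varepsilon$, since either $h$ is low or $x_d\ge w_{dh}\ge y_h-\varepsilon$.

Unconditionally, a doctor's $n$ valuations are i.i.d. with survival function $R$, which is 1-Lipschitz. By DKW, w.h.p. every doctor's empirical survival function is uniformly within $\gamma$ of $R$. This proves the claim for interviews. The claim for $\mu^{DA}$ is the case $k=1$.

(ii) Put $z_h=\sqrt n(1-y_h)$ and $\ell=\log^2n$. By Chernoff's inequality on a grid, w.h.p.
$$\big|\#\{h:z_h\le z\}-z\sqrt n\big|\le n^{1/4}\ell\quad\text{for all }z\in[0,\ell].$$
Fix such qualities and a doctor $d$. For $I=[0,1]$ and $I=(1,\infty)$, let $m_I=\min_{h:z_h\in I}(z_h+\sqrt n\,\xi_{dh})$. The two minima are independent. For $0\le s\le\ell$,
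$$\log\Pr(m_I>s)=\sum_{z_h\in I}\log\Big(1-\frac{(s-z_h)_+}{a\sqrt n}\Big)=-\frac1a\int_I(s-z)_+\,dz+O(n^{-1/4}\ell^2).$$
The tails beyond $\ell$ are $O(e^{-c\ell})$, so both distribution functions are uniformly within $O(n^{-1/5})$ of their limits. Hence $d$'s first choice has $z_h\le1$ with probability $\psi(a)+O(n^{-1/5})$, where
$$\psi(a)=\int_0^\infty\frac{\min\{s,1\}}a\,e^{-s^2/(2a)}ds=\int_0^\infty\min\{u,a^{-1/2}\}\,e^{-u^2/2}du.$$
Given the qualities, first choices are independent. By Hoeffding's inequality, the observed share with $z_h\le1$ is $\psi(a)+O(n^{-1/5})$ w.h.p. Since $\psi'\le-c$ on $[1/K,K]$, inverting $\psi$ estimates $a$ to that accuracy. Both $\lambda^D$ and $\rho$ are Lipschitz in $a$. ∎

### B.2 Propositions 2 and 3

Under $\theta$ and $\theta_t$, the joint densities of $(\xi,\zeta)$ agree on the rectangle $[0,a]\times[0,b_t]$, which has probability $t$. Give the two markets the same qualities, and couple each pair independently as follows. With probability $t$, both markets use the same draw from the rectangle. Otherwise, each draws from its own law conditioned on the complement of the rectangle.

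Set $\beta=b_t-2\varepsilon$. By (1), a pair that is admissible in either version of $M_\beta$ lies in the rectangle. So the two versions have the same admissible pairs, with the same valuations. They therefore have the same schedule $\nu_\beta$. Both models are $(K/t)$-regular and $\beta\ge t/(2K)$, so Lemma 5 applies to both with $K/t$ in place of $K$.

*Proposition 2.* Apply Lemma 5(i) to each market with $B=b_t$. In $\theta_t$, the restriction $w_{dh}\ge-b_t$ is vacuous. In $\theta$, it says $u_h(d)\ge\lambda^H(b-b_t)$, which defines the modified market. Both doctor-optimal schedules thus equal $\nu_\beta$, except with probability $O(\varepsilon L)=O(n^{-1/4})$. By Lemma 3, $\nu_\beta$ is full w.h.p., and it is then stable in the unmodified market as well. ∎

*Proposition 3.* Apply Lemma 5(i) with $B=b_t$ in $\theta_t$ and with $B=b$ in $\theta$. The constants depend only on $K$, because $t\ge\frac12$. Since $b-\beta\le K(1-t)+2\varepsilon$, the records differ with probability at most $C(1-t)L+Cn^{-1/4}$. This is the total variation bound.

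Each of the three targets differs between the twins by at least $c(1-t)$. For the weights, this follows from $a/t-a\ge(1-t)/K$ and $b-b_t\ge(1-t)/K$. For $\rho$, the inequality $F_t\le F$ gives
$$\rho(\theta)-\rho(\theta_t)\ge(1-t)\int_0^{\min\{a,1\}}(1-s)F(s)\,ds\ge c(1-t).$$
Choose $c_1$ so that the total variation distance is at most $1/3$ when $t=1-c_1/L$. Then choose $c_2$ so that the targets are more than $2c_2/L$ apart. No estimate is within $c_2/L$ of both values. The two error probabilities therefore sum to at least $1-d_{TV}\ge2/3$. ∎

### B.3 Proposition 4

**Estimating $b$.** Let $\hat b=-\min\{w_{dh}:(d,h)\in\nu^*\}$, so that $\hat b\le b$. Put $\beta=b-z/L$, and suppose that (8) holds and $\hat b\le\beta$. Then every pair of $\nu^*$ is admissible in $M_\beta$, so $\nu^*$ is a full stable schedule there. Hence $\nu_\beta$ is full and is stable in the original market. Each of the two schedules has cutoffs at least as high as the other's, so they coincide. By Lemma 5(ii),
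$$\Pr(b-\hat b\ge z/L)\le Ce^{-cz}+o(1).\tag{9}$$

**Estimating $ab$.** The record contains each doctor's cutoff. By (8), w.h.p. these are the final levels $A_d$ of DA on $M_b$. Define
$$\Psi(y,w)=\sum_d(y-A_d)_+(x_d-w)_+,$$
and let $\omega$ solve $\Psi(\frac12,\omega)=1$. Let $\hat q$ be the share of hospitals in $H^1$ with no interviewee valued at $\omega$ or more. We claim that, w.h.p.,
$$\hat q=e^{-1/(ab)}+O(\gamma).\tag{10}$$

Lemma 2 gives $\Psi(\frac12,\frac12-\frac78\varepsilon)\ge cn\varepsilon^3>1$. The bound $A_d\ge\tau_d$ gives $\Psi(\frac12,\frac12+\varepsilon)=0$. So $\omega$ exists, is unique, and lies between these two arguments.

Consider the box $y\in[\frac12,\frac12+\sigma]$, $w\in[\frac12-\varepsilon,\frac12+2\varepsilon]$. On it, only the $O(n\varepsilon)$ doctors with $|x_d-\frac12|\le2\varepsilon$ contribute to $\Psi$, and both of their factors are $O(\varepsilon)$. So $\Psi$ is $O(n\varepsilon^2)$-Lipschitz there. Let $\omega^-\le\omega\le\omega^+$ be the adjacent multiples of $\sigma$. Then, for all $h\in H^1$,
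$$\Psi(y_h,\omega^\pm)=1+O(n^{-3/10}).$$

For each multiple $w$ of $\sigma$ in $[\frac12+\sigma-\varepsilon,\frac12+2\varepsilon]$, apply Lemma 1 with one counter per $h\in H^1$, consisting of all pairs at $h$ with floor $w$. This range includes $\omega^\pm$. Because tastes are uniform, the counter has $\Lambda=\Psi(y_h,w)/(ab)$, and each of its terms is $O(\varepsilon^2)$.

Each $h\in H^1$ has $O(n\varepsilon^3)$ admissible pairs in expectation, so w.h.p. all of them have at most $n^{1/5}$. The proposed pairs therefore contribute $O(n^{-2/5})$ to $\Lambda$. At $w=\omega^\pm$, every counter thus has $\Gamma\in[s_-,s_+]$, where $s_\pm=1/(ab)\pm C\gamma$ are deterministic.

Now use Hoeffding's inequality and a union bound over the at most $n$ values of $w$. W.h.p., for each $w$ and each sign, the share of counters with $\Pi(s_\pm)=0$ is within $\gamma$ of $e^{-s_\pm}$. A hospital has an interviewee valued at $w$ or more exactly when it received such a proposal. So at both $w=\omega^-$ and $w=\omega^+$, the share with no such interviewee is $e^{-1/(ab)}+O(\gamma)$. The share $\hat q$ lies between these two, which proves (10).

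**Combining the estimates.** By (10), $-1/\log\hat q$ estimates $ab$ to within $O(\gamma)=o(1/L)$ w.h.p. Set $\hat a=-1/(\hat b\log\hat q)$, with an arbitrary value when this is undefined. The three targets are locally Lipschitz functions of $(a,b)$. Substituting $(\hat a,\hat b)$ and rescaling $z$ in (9) completes the proof. ∎
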